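# THE BEST ORDER OF ROWS IN RECURSIVE METHODS FOR ASSIGNMENT PROBLEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recursive method solves an $n\times n$ assignment problem by introducing the rows one at a time. In a prescribed order it may need about $n^2/2$ changes of basis. We determine, up to constant factors, the worst case under the best order for two standard methods.

Every matrix has an order in which the row-by-row Hungarian method makes at most $\log_2 k$ dual changes for the $k$th row, and hence at most $n\log_2 n$ in all. For large $n$ there are matrices, with entries of $O(n\log n)$ bits, on which every order needs $(n\ln n)/3$. Thompson's recursive method, which keeps the opposite extreme dual solution, has no such bound. There are matrices with integer entries of size $O(n^4)$ on which it makes $\Omega(n^2)$ zero shifts in every order.

Our good order is computed from an optimal solution, so it does not by itself give a faster algorithm. For nondegenerate matrices, finding such an order and finding optimal primal and dual solutions are equivalent up to $O(n^2\log^2 n)$ operations.

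**Key Words:** Assignment problems, Recursive algorithm, Hungarian method, Dual simplex method, Order of rows.

## 1. Introduction

Thompson [16] solves an assignment problem by treating its rows as sellers who enter a market one after another. After each entry, basis changes called zero shifts restore an optimal dual solution. He found that the order of entry can matter greatly: one $100\times100$ problem took 5049 zero shifts in one order and 99 in the reverse order. He therefore suggested arranging the rows before solving. This raises the question of whether every problem has a good order.

The answer depends on which optimal dual solution is kept. The optimal duals form the core of the market game [13], which has one end favoring the buyers and one favoring the sellers. Thompson's perturbation (P1) selects the buyers' end. He mentions the opposite perturbation (P2) and sets it aside as equivalent. Transposing the matrix does exchange the two, but it also changes which side of the market enters one at a time. When the sellers enter in both cases, the two ends behave very differently.

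The sellers' end is kept by the row-by-row form of the Hungarian method [11]. For it we prove an exact identity satisfied by the numbers of pivots (Theorem 1). It follows that every matrix has an order needing at most $n\log_2 n$ dual changes (Theorem 2). This is best possible up to a constant factor when the size of the entries is unrestricted (Theorem 3).

For the buyers' end we construct matrices on which all $n!$ orders need a quadratic number of zero shifts (Theorem 4). Finally, for nondegenerate matrices, a good order can be obtained from optimal primal and dual solutions, and conversely, in time nearly linear in the size of the matrix (Theorem 5).

The bounds in earlier work on these methods hold for an arbitrary order and are quadratic. The example of Machol and Wien [12] shows that this cannot be avoided for an arbitrary order. Balinski [2] showed that even the diameter of the full dual polyhedron can be quadratic. We know of no earlier subquadratic upper bound, or superlinear lower bound, on the number of basis changes in the best order.

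The pivot of Section 3 is Balinski's signature pivot [3], used sequentially as by Goldfarb [8] and Akgül [1]. The trees involved are closely related to the alternating bases of Barr, Glover and Klingman [4] and to the trees studied in [5]. It is known that the second differences of optimal assignment values have a tree structure; see Hirai and Murota [10] and, in geometric language, Speyer and Sturmfels [14]. The binary trees of Section 4 are an instance of that structure. What we add there is that depth in such a tree equals the number of pivots, so that it can be used to choose the order.

## 2. Notation and Preliminary Results

Let $c_{ij}$ be the bid of buyer $j$ for the good of seller $i$, where $1\le i,j\le n$. Seller $i$ is represented by the row node $R_i$ and buyer $j$ by the column node $C_j$. There is also a dummy seller $R_0$, with $c_{0j}=0$.

For a set $S$ of real sellers, problem $P(S)$ is to assign the members of $S$ to distinct buyers so as to maximize the total bid. The remaining buyers are called *free*. We write $S-i$ for $S\setminus\{i\}$.

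A *dual solution* for $S$ consists of prices $u_i$ and surpluses $v_j$ satisfying

$$u_0=0,\qquad u_i+v_j\ge c_{ij}\quad\text{for } i\in S\cup\{0\},\ 1\le j\le n. \tag{1}$$

In particular $v\ge0$. The *slack* of arc $(i,j)$ is $u_i+v_j-c_{ij}$, and the arc is *tight* if its slack is zero. By complementary slackness, an assignment and a dual solution are both optimal exactly when all assigned arcs are tight and all free buyers have $v_j=0$.

A *basis* for $S$ is a spanning tree on $R_0$, the rows of $S$ and all the columns, whose arcs are tight for some dual solution. The tree determines that solution. We root it at $R_0$ and speak of fathers and sons.

The matrix is *nondegenerate* if the alternating sum of the bids around every cycle, including cycles through $R_0$, is nonzero. Tight arcs then contain no cycle, so a basis consists of all the tight arcs of its dual solution. Nondegenerate matrices are dense.

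**Definition.** A basis is of *type 1* if every real row has exactly one son. It is of *type 2* if every column has at most one son, and every column without a son is a son of the root.

The two types correspond to (P1) and (P2).

**Lemma 1.** The dual solution of a basis of either type is optimal. Among all optimal dual solutions, its vector $v$ is

(a) componentwise largest for type 1;

(b) componentwise smallest for type 2.

*Proof.* Assign each real row to its son in case (a), and to its father in case (b). In both cases the free columns are sons of the root, so complementary slackness holds. Let $(u',v')$ be any optimal dual solution. We work down the tree.

(a) Sons of the root are free, so they have $v'_j=0=v_j$. Suppose $R_i$ has father $C_j$ and son $C_l$, and that $v'_j\le v_j$. Then $u'_i\ge c_{ij}-v'_j\ge u_i$, and so $v'_l=c_{il}-u'_i\le v_l$.

(b) Sons of the root have $v'_j\ge0=v_j$. Suppose $R_i$ has father $C_j$ and a son $C_l$, and that $v'_j\ge v_j$. Then $u'_i=c_{ij}-v'_j\le u_i$, and so $v'_l\ge c_{il}-u'_i\ge v_l$. ∎

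We need two facts about Thompson's method [16, Sections 4 and 5]:

* Each of its stages ends with a basis of type 1.
* During a stage, a previously introduced row acquires a new arc only through a zero shift, and each zero shift supplies one arc.

His trees also contain a dummy buyer with zero bids. If all real bids are positive and $|S|<n$, a free real buyer forces $u_i>0$ for all $i\in S$. The dummy buyer is then a leaf at the root, and we omit it.

## 3. The Forward Step

Let $X$ be a set of nodes not containing $R_0$. The *dual change on* $X$ computes

$$\lambda=\min\{u_r+v_j-c_{rj}: R_r\in X,\ C_j\notin X\}, \tag{2}$$

subtracts $\lambda$ from the prices in $X$, and adds $\lambda$ to the surpluses in $X$. This preserves (1) and leaves the slacks inside $X$ unchanged.

**Definition.** A basis is *crowded at* $C_l$ if $C_l$ has exactly two sons and every other column satisfies the conditions for type 2. A *cluster* is a subtree, not containing $R_0$, in which each column has exactly two neighbors. A single real row is a cluster.

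If a cluster is rooted at one of its rows, each of its columns has one son. If it is rooted at a column, that column has two sons, the other columns have one, and deleting the root leaves two clusters. In a crowded basis, the crowded column and its descendants form a cluster.

Assume that the matrix is nondegenerate. By Lemma 1 there is at most one basis of type 2 for $S$. Call it $T(S)$, and call its surplus vector $v(S)$. The tree $T(\emptyset)$ is the star at $R_0$. The following step produces $T(S)$ from $T(S-i)$.

**The Forward Step.**

1. Set $u_i=\max_j(c_{ij}-v_j)$, and make $R_i$ a son of the maximizing column.
2. If the basis is of type 2, stop. Otherwise let $X$ consist of the crowded column and its descendants.
3. Cut $X$ from its father, make the dual change on $X$, and paste the arc attaining (2). Go to 2.

One execution of 3 is a *pivot*. It is an ordinary dual simplex pivot: $X$ has one more row than it has columns, so the arc that is cut would have to ship $-1$. Let $d(S,i)$ be the number of pivots in the step.

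**Lemma 2.** For a nondegenerate matrix the forward step ends with $T(S)$. The number $d(S,i)$ is at most $|S|-1$, and equals the number of distinct positive entries of $v(S)-v(S-i)$.

*Proof.* After 1, the basis is either of type 2 or crowded. A crowded basis has only $|S|-1<n$ columns with sons, so some column lies outside $X$ and (2) is defined. By nondegeneracy, $\lambda>0$ and the minimizing arc $(r,j)$ is unique.

After the pivot, $X$ is rooted at $R_r$, so each of its columns has one son. The column $C_j$ gains a son. The new basis is therefore of type 2 or crowded at $C_j$. In the second case the next cluster contains $X$ and $C_j$.

Thus the column sets of successive clusters are strictly increasing, and have at most $|S|-1$ members. Each pivot adds a positive amount to the surpluses on one of these sets. Both assertions follow. ∎

The *row-by-row Hungarian method* applies to any matrix. It starts with $v=0$. To introduce row $i$, it sets $u_i$ as in 1 and labels $R_i$. It then repeatedly labels any column joined to a labelled row by a tight arc, and the row assigned to any labelled column. If a free column is labelled, it shifts the assignment along the labelling path and the stage ends. If labelling stops first, it makes the dual change on the labelled set and resumes labelling.

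The next lemma is essentially due to Demange, Gale and Sotomayor [6].

**Lemma 3.** For any matrix, once the rows of $S$ have been introduced, the Hungarian method holds the smallest optimal surplus vector for $P(S)$, again denoted $v(S)$. If row $i$ came last, the number of dual changes made for it equals the number of distinct positive entries of $v(S)-v(S-i)$.

*Proof.* Assigned arcs stay tight and free columns keep surplus zero, so the solution is optimal. Let $(u^*,v^*)$ be any optimal dual solution for $P(S)$. We show that $v\le v^*$ throughout the introduction of $S$.

Regard a dual change on $X$ as a continuous motion. At any moment before its end, no row of $X$ has a tight arc to a column outside $X$. Suppose that at such a moment $v\le v^*$, and that the set $Q$ of columns of $X$ with $v_j=v^*_j$ is nonempty.

At least $|Q|+1$ rows of $X$ have a tight arc into $Q$. These include the rows assigned to $Q$, and the row from which the first column of $Q$ was labelled. Each such row $r$ has $u^*_r\ge u_r$. If $(r,j)$ is tight for $(u^*,v^*)$, then

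$$c_{rj}=u^*_r+v^*_j\ge u_r+v_j\ge c_{rj}.$$

So $(r,j)$ is tight now and $v_j=v_j^*$, which gives $C_j\in Q$. An optimal assignment for $P(S)$ would thus send $|Q|+1$ rows into $Q$, which is impossible. Hence no $v_j$ can pass $v_j^*$.

Within a stage the dual changes are positive and act on strictly increasing sets of columns. This gives the second assertion. ∎

For nondegenerate matrices, then, pivots and Hungarian dual changes are equal in number.

## 4. The Reverse Step

We choose the order from its end. Given $T(S)$, we seek a row that would have been cheap to introduce last. The forward step offers no choices, but when it is run backwards there are two ways to continue after each pivot.

Assume again that the matrix is nondegenerate.

**Definition.** A *branch* is a pair $(T,X)$, where $T$ is a basis for $S$ and $X$ consists of a real row $R_r$ and its descendants. We require that the father $C_l$ of $R_r$ satisfy one of the following:

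(a) $T=T(S)$ and $C_l$ is a son of the root;

(b) $T$ is crowded at $C_l$.

In either case $X$ is a cluster. Let $q(S)$ be the number of branches of kind (a). Their row sets partition $S$.

**The Reverse Pivot.** This applies to a branch $(T,X)$ in which $X$ has at least two rows.

1. Cut $(r,l)$.
2. Find the least slack $\mu$ of an arc from a row outside $X$, possibly $R_0$, to a column in $X$. Let $(h,j)$ attain it.
3. Add $\mu$ to the prices in $X$, subtract $\mu$ from the surpluses in $X$, and paste $(h,j)$. Call the resulting tree $T'$.

**Lemma 4.** Let $(T,X)$ be a branch.

(a) If $X$ has at least two rows, then $T'$ is a basis crowded at $C_j$, and the forward pivot takes $T'$ to $T$. The two sons of $C_j$ define branches $(T',X')$ and $(T',X'')$ whose rows partition those of $X$.

(b) If $X$ is the single row $R_i$, then $T$ is the result of applying 1 of the forward step to $T(S-i)$.

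*Proof.* In both cases, cutting off $X$ leaves $C_l$ with one son, or else leaves it as a son of the root having no son. So all columns outside $X$ now satisfy the conditions for type 2.

(a) The choice of $\mu$ preserves (1). The cluster $X$ is now rooted at $C_j$, so $T'$ is crowded there, and deleting $C_j$ from $X$ leaves the two clusters $X'$ and $X''$. The forward pivot from $T'$ acts on the same set $X$. A change of size $\mu$ restores the dual solution of $T$, which is feasible and makes $(r,l)$ tight. Hence $\lambda=\mu$, and the arc pasted is $(r,l)$.

(b) Deleting $R_i$ leaves a basis of type 2 for $S-i$, which must be $T(S-i)$. The arc $(i,l)$ is tight in a dual solution, so $l$ maximizes $c_{ij}-v_j$. ∎

**Theorem 1.** For a nondegenerate matrix and any nonempty set $S$ of rows,

$$\sum_{i\in S}2^{-d(S,i)}=q(S)\ge1. \tag{3}$$

*Proof.* Start from a branch of kind (a) and split it repeatedly by Lemma 4(a). This gives a binary tree in which each internal node has two children and the leaves are the rows of the starting branch.

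By Lemma 4, the path from leaf $i$ back to the top is exactly the forward step that introduces $i$ into $T(S-i)$. The depth of that leaf is therefore $d(S,i)$. In such a binary tree the sum of $2^{-\text{depth}}$ over the leaves is 1. Adding over the $q(S)$ starting branches gives (3). ∎

**The Reverse Step.** Take any branch of kind (a). While it has more than one row, make a reverse pivot and pass to the new branch having fewer rows, breaking ties arbitrarily. When a single row remains, delete it and place it last among the rows of $S$.

Each reverse pivot at least halves the number of rows in the branch.

**Theorem 2.** Every real $n\times n$ matrix has an order of rows in which, for each $k$, the Hungarian method makes at most $\lfloor\log_2k\rfloor$ dual changes for the $k$th row. The total is at most $\log_2 n!\le n\log_2n$. For a nondegenerate matrix the same bounds hold for the dual simplex pivots of the forward step.

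*Proof.* Suppose first that the matrix is nondegenerate. The reverse step finds a row $i$ with $d(S,i)\le\lfloor\log_2|S|\rfloor$, and it leaves $T(S-i)$. Apply it $n$ times, starting from the set of all rows, and use Lemmas 2 and 3.

For an arbitrary matrix, take nondegenerate matrices converging to it. Pass to a subsequence on which the chosen order, with initial segments $S_k$, and all the trees $T(S_k)$ are constant. The dual solution of a fixed tree is linear in the bids. So these trees are bases of type 2 for the limit matrix, and by Lemma 1 they give its vectors $v(S_k)$.

A limit of nonnegative vectors, each having at most $\lfloor\log_2k\rfloor$ distinct positive entries, has the same property. Lemma 3 completes the proof. ∎

## 5. Solution of an Example

Consider the nondegenerate matrix

$$\begin{pmatrix}21&9&1\\18&11&2\\15&10&5\end{pmatrix}.$$

For $S=\{1,2,3\}$ the tree $T(S)$ is the path $R_0,C_3,R_3,C_2,R_2,C_1,R_1$. Its dual solution is $u=(9,6,5)$, $v=(12,5,0)$, and $q(S)=1$.

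The first reverse pivot cuts $(3,3)$, finds $\mu=5$, and pastes $(0,2)$. Now $v=(7,0,0)$, and $C_2$ has two branches, with row sets $\{3\}$ and $\{1,2\}$. The reverse step takes the smaller and places row 3 last, so $d(S,3)=1$.

Had we taken the larger branch, we would have cut $(2,2)$, found $\mu=2$, and pasted $(3,1)$. This separates rows 1 and 2, so $d(S,1)=d(S,2)=2$. Equation (3) reads $\frac14+\frac14+\frac12=1$.

## 6. Worst Case Analysis for Bases of Type 2

We now show that the logarithm in Theorem 2 cannot be removed, even on average over the stages. Let $\pi_1,\dots,\pi_n$ be permutations of $\{1,\dots,n\}$. Put $K=4n$, $M=K^n$, and

$$c_{ij}=M(n+1-j)+e_{ij},\qquad e_{ij}=K^{n-j}\pi_j(i). \tag{4}$$

This matrix is nondegenerate. On a cycle avoiding $R_0$ the multiples of $M$ cancel. The column of least index $j$ then contributes at least $K^{n-j}$ in absolute value, and all the others together contribute at most half as much. On a cycle through $R_0$ a nonzero multiple of $M$ remains, and the other terms total at most $2nK^{n-1}<M$.

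Given $S$ with $|S|=k\ge1$, let buyers $1,\dots,k$ choose in turn. Put $U_1=S$. Let $f_j$ be the member of $U_j$ with the largest value of $\pi_j$, and put $U_{j+1}=U_j-f_j$. For $j<k$, let $g_j$ be the member of $U_j$ with the second largest value.

**Lemma 5.** For the matrix (4), the tree $T(S)$ consists of the arcs $(f_j,j)$ for $j\le k$, the arcs $(g_j,j)$ for $j<k$, and the arcs $(0,j)$ for $j\ge k$.

*Proof.* Each $g_j$ equals $f_l$ for some $l>j$. The arcs therefore form a spanning tree, in which $f_j$ is the only son of $C_j$ for $j\le k$. It remains to give a dual solution making them tight.

Put $y_{f_k}=0$, and for $j=k-1,\dots,1$ put

$$y_{f_j}=y_{g_j}+e_{f_jj}-e_{g_jj}.$$

Then $K^{n-j}\le y_{f_j}\le2nK^{n-j}$ for $j<k$. In particular $0\le y_i\le K^{n-j}/2$ for all $i\in U_{j+1}$.

Fix $j<k$, and consider $e_{ij}-y_i$ as $i$ runs over $S$.

* It has the same positive value at $f_j$ and $g_j$.
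* It is smaller at the other members of $U_j$, because there $e_{ij}\le e_{g_jj}-K^{n-j}$.
* It is negative at $f_l$ for $l<j$, because $y_{f_l}\ge K^{n-j+1}>e_{f_lj}$.

Similarly, for $j=k$ it is positive at $f_k$ and negative elsewhere.

Set $u_i=y_i+c_{f_kk}$. For $j\le k$ set $v_j=\max_{i\in S}(c_{ij}-u_i)$, and for $j>k$ set $v_j=0$. Then $v_k=0$. Since $0<e_{ij}<M$, we have $v_j>0$ for $j<k$, and $c_{ij}<u_i$ for $j>k$. Thus (1) holds and the stated arcs are tight. ∎

**Theorem 3.** For all sufficiently large $n$ there is a nondegenerate integer matrix, with entries of $O(n\log n)$ bits, on which every order of the rows needs at least $(n\ln n)/3$ pivots, and equally many Hungarian dual changes.

*Proof.* Choose the $\pi_j$ in (4) independently and uniformly. Fix an order of the rows.

When the $k$th row is introduced, each of $U_1,\dots,U_k$ gains exactly one member and loses none. This is clear for $U_1$. If $U_j$ gains $x$, where $j<k$, then $U_{j+1}$ gains whichever of $x$ and the old $f_j$ has the smaller value of $\pi_j$. Consequently the sequence in which rows enter $U_j$ is determined by $\pi_1,\dots,\pi_{j-1}$.

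For $2\le r\le n-j+1$, let $Y_{jr}$ indicate that the $r$th row to enter $U_j$ ranks first or second, under $\pi_j$, among the first $r$ to enter. The successive relative ranks in a random permutation are independent and uniform. Conditioning on $\pi_1,\dots,\pi_{j-1}$ for each $j$ in turn shows that all the $Y_{jr}$ are independent, with mean $2/r$. Their sum $N$ has

$$EN=2n\ln n-O(n).$$

By Lemma 5, each event $Y_{jr}=1$ puts a new arc into the basis. A forward step adds one arc in 1 and one arc per pivot. So the order needs at least $N-n$ pivots.

For $0<\theta<1$, Markov's inequality gives

$$\Pr(N\le x)\le\theta^{-x}E\theta^N\le\theta^{-x}e^{-(1-\theta)EN}.$$

Take $\theta=0.18$ and $x=0.36\,n\ln n$. Since $0.36\ln(1/0.18)<0.62$, the right side is at most $\exp(-1.02\,n\ln n+O(n))$.

There are $n!\le\exp(n\ln n)$ orders. With probability tending to 1, all of them need at least $0.36\,n\ln n-n$ pivots. ∎

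The last estimate parallels the one for the shallowest leaf of a random binary search tree [7].

## 7. Worst Case Analysis for Bases of Type 1

To defeat every order in Thompson's method we use two classes of sellers. Whenever the class that is behind gains a member, the other class has to exchange one of its columns for a new one. We arrange that many of these exchanges move a fixed fraction of its rows.

Divide the rows into classes $A$ and $B$, of sizes $\lceil n/2\rceil$ and $\lfloor n/2\rfloor$. The *home columns* of $A$ are $2,4,6,\dots$, and those of $B$ are $1,3,5,\dots$.

Let $\zeta_1,\dots,\zeta_n\in\{0,\dots,255\}$ be numbers to be chosen later. For each class $Y$ and column $j$ define a *zone* $z^Y_j$. If $j$ is the $t$th home column of $Y$, put $z^Y_j=t\bmod256$. Otherwise put $z^Y_j=\zeta_j$. Set

$$\beta^Y_j=nz^Y_j+j,\qquad \delta_j=(-1)^j(n+1-j).$$

For each $Y$ the numbers $\beta^Y_j$ are distinct, and they order the columns first by zone.

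In this section let $W=256n^2$, $K=3W$ and $M=7Kn$. Define

$$c_{ij}=M(n+1-j)+e_{ij},\qquad
e_{ij}=\begin{cases}K\delta_j+i\beta^A_j,&i\in A,\\ i\beta^B_j,&i\in B.\end{cases} \tag{5}$$

Since $|e_{ij}|\le2Kn$, the bids are positive integers of size $O(n^4)$.

Suppose $S$ has $a$ rows in $A$ and $b$ rows in $B$, where $k=a+b<n$. List the columns $1,\dots,k+1$ in decreasing order of $\delta_j$. The list reads

$$2,4,6,\dots,\ \dots,5,3,1. \tag{6}$$

Let $N_A$ be its first $a+1$ members and $N_B$ its last $b+1$ members. These sets cover the list and share exactly one column, which we call $s$.

**Lemma 6.** For the matrix (5) and $|S|=k<n$, there is exactly one basis of type 1 for $S$. In it the root is joined to columns $k+1,\dots,n$, and the real rows are joined as follows. For each class $Y$, let $i_1<\dots<i_p$ be the rows of $S\cap Y$, and let $j_0,\dots,j_p$ be the columns of $N_Y$ in increasing order of $\beta^Y$. Then row $i_r$ is joined to columns $j_{r-1}$ and $j_r$.

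*Proof.* The arcs at real rows form two paths meeting only at $C_s$. Together with the root arcs they form a spanning tree in which each real row has degree two, and hence one son. We construct a dual solution whose tight arcs are exactly these. By Lemma 1(a), every basis of type 1 has that dual solution, and so must be this tree.

Define $v'_j$ for $j\le k+1$ by putting $v'_s=0$ and, in each class,

$$v'_{j_r}-v'_{j_{r-1}}=i_r(\beta^Y_{j_r}-\beta^Y_{j_{r-1}}).$$

Then $|v'_j|\le W$. In passing from $j_{r-1}$ to $j_r$, the quantity $i\beta^Y_j-v'_j$ changes by

$$(i-i_r)(\beta^Y_{j_r}-\beta^Y_{j_{r-1}}).$$

For $i=i_r$, its maximum over $N_Y$ is therefore attained exactly at $j_{r-1}$ and $j_r$. The quantity is positive at $j=s$, and it is at most $2W$ for every $j\le k+1$.

Put $w_j=v'_j+K\max(\delta_j-\delta_s,0)$, so that $|w_j|\le3Kn$. For $i\in S\cap Y$ and $j\le k+1$,

$$e_{ij}-w_j=\kappa_Y+i\beta^Y_j-v'_j-\begin{cases}0,&j\in N_Y,\\K|\delta_j-\delta_s|,&j\notin N_Y,\end{cases}$$

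where $\kappa_A=K\delta_s$ and $\kappa_B=0$. The $\delta_j$ are distinct integers and $K>2W$. So the maximum over all $j\le k+1$ is attained exactly at the two stated columns.

Finally put

$$v_j=M(k+1-j)+w_j-w_{k+1}\quad(j\le k+1),\qquad v_j=0\quad(j>k+1),$$

and $u_i=\max_j(c_{ij}-v_j)$. Then $v_j>0$ for $j\le k$, and $v_j=0$ otherwise. For $j\le k+1$, the number $c_{ij}-v_j$ differs from $e_{ij}-w_j$ by a constant. For $j>k+1$ we have $c_{ij}<c_{i,k+1}\le u_i$. Hence (1) holds, with exactly the stated tight arcs. ∎

Fix an order of the rows, and let $H=\lfloor n/2\rfloor-1$. For $1\le t\le H$, the *$t$th exchange* is the stage at which $\min(a,b)$ rises from $t-1$ to $t$. Let $Y$ be the class that does not gain a row at that stage.

**Lemma 7.** At the $t$th exchange, $N_Y$ loses one column $l_t\in\{2t-1,2t\}$, which is not a home column of $Y$, and gains one column $m_t>2t$. If

$$|z^Y_{l_t}-z^Y_{m_t}|\ge2, \tag{7}$$

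then at least $\lfloor t/256\rfloor$ previously introduced rows acquire a new arc.

*Proof.* Let $k$ be the number of rows before the stage. Then $k\ge2t-1$ and $k+1\le t+\lceil n/2\rceil<n$, so Lemma 6 applies both before and after.

By (6), before the stage $N_Y$ is $\{1,\dots,k+1\}$ less the first $t-1$ home columns of the other class. Afterwards it is $\{1,\dots,k+2\}$ less the first $t$ such columns. This proves the first assertion, with $m_t=k+2$. It also shows that $N_Y$ retains the first $t$ home columns of $Y$, of which every zone contains at least $\lfloor t/256\rfloor$.

If (7) holds, a whole zone lies between $l_t$ and $m_t$ in the order of $\beta^Y$. Let $x$ be a retained column in that zone. Suppose $m_t$ is below $x$ and $l_t$ is above it; the other case is symmetric. Then $x$ moves from some position $r-1$ to position $r$ in the list $j_0,\dots,j_p$.

The rows $i_1,\dots,i_p$ are unchanged. Row $i_r$ was joined to $x$ and a column above $x$. It is now joined to $x$ and a column below $x$, so it has a new arc. Different columns $x$ give different rows. ∎

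**Theorem 4.** For all sufficiently large $n$ there is a matrix of positive integers of size $O(n^4)$ on which Thompson's method makes at least $n^2/10^4$ zero shifts, for every order of the rows and every way of breaking ties. The same bound holds for the number of arcs pasted by any row-by-row method that ends each stage with a basis of type 1.

*Proof.* Choose the $\zeta_j$ independently and uniformly. The class $Y$ and the columns $l_t,m_t$ of each exchange depend only on the sequence of classes in the order. There are at most $2^n\le2^{2H+3}$ such sequences. Fix one.

Reveal $\zeta_n,\zeta_{n-1},\dots,\zeta_1$ in turn. Since $m_t>l_t$, the zone $z^Y_{m_t}$ is already known when $z^Y_{l_t}=\zeta_{l_t}$ is revealed. At that moment (7) fails with conditional probability at most $3/256$. The $l_t$ are distinct, so the probability that (7) fails for at least $H/2$ exchanges is at most $2^H(3/256)^{H/2}$.

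Summing over all sequences of classes gives at most $8(3/4)^{H/2}$, which tends to zero. For large $n$ we may therefore fix the $\zeta_j$ so that, in every order, (7) holds for more than $H/2$ values of $t$. These values sum to at least $H^2/8$. By Lemma 7, the number of new arcs at previously introduced rows is at least

$$\frac{H^2}{8\cdot256}-H=\frac{n^2}{8192}-O(n).$$

In Thompson's method each of these arcs requires a zero shift. ∎

The sequence $\zeta$ is used here much as a synchronization string [9] is: it cannot be aligned well with a later part of itself.

## 8. Coding Considerations

A direct search for the minimum in (2) may examine a constant fraction of the matrix. We avoid this by adding tables to the Euler tour representation of Tarjan [15]. That representation stores each tree of a forest as a list containing one item for each node and two for each arc. A cut or a paste takes a bounded number of splits and concatenations of lists. When the lists are kept at the leaves of balanced search trees, each such operation alters $O(\log n)$ search tree nodes.

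Additions, subtractions and comparisons are counted at unit cost.

**Theorem 5.** For a nondegenerate matrix the following can be done with $O(n^2)$ storage.

(a) Given an order that needs $Z$ pivots, optimal primal and dual solutions for all its initial segments can be found in $O(n(n+Z)\log n)$ operations.

(b) Given optimal primal and dual solutions of the full problem, an order satisfying Theorem 2 can be found in $O(n^2\log^2n)$ operations.

*Proof.* Keep $u$ and $v$ in arrays. For a search tree node $x$, let $J_x$ be the set of columns whose items lie below it. If $J_x$ is nonempty, choose $j_x\in J_x$, and store for each $i=0,\dots,n$ the number

$$\max_{j\in J_x}(c_{ij}-v_j)+v_{j_x}, \tag{8}$$

together with a maximizing column. A table is obtained from those of the children in $O(n)$ operations. Initialization thus takes $O(n^2)$ operations, and a cut or paste takes $O(n\log n)$.

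A dual change occurs between a cut and a paste. At that time every $J_x$ lies within one of the two components, so (8) is unaffected. The least slack from the rows of either component to the columns of the other is found in $O(n)$ operations from the top table of the latter. Updating the duals, the father relation and the sizes of branches also takes $O(n)$.

A forward or reverse pivot therefore costs $O(n\log n)$, as does inserting or deleting a leaf row. This proves (a).

For (b) we first find the basis of type 2. Direct each assigned arc from its column to its row, with length zero. Direct every other arc, including those at $R_0$, from row to column, with length equal to its slack. Compute shortest paths from $R_0$ in $O(n^2)$ operations. Add the distance of each row to its price, and subtract the distance of each column from its surplus.

The triangle inequality gives (1), and the arcs of the shortest path tree are tight. Each column has its assigned row as its only son, so this tree is of type 2. Now apply the reverse step $n$ times, making at most $n\log_2n$ reverse pivots. ∎

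## 9. Conclusions

Table 1 compares the two ends of the core. Each entry is a worst case over matrices, and the lower bounds in the last column are for large $n$.

| Basis kept | Worst order | Best order |
|---|---|---|
| Type 2 (Hungarian dual changes) | at most $n(n-1)/2$ | between $(n\ln n)/3$ and $n\log_2n$ |
| Type 1 (Thompson's zero shifts) | at most $(n+2)(n-1)/2$, by [16] | at least $n^2/10^4$ |

Table 1. Effect of the order of the rows.

At the sellers' end, a quadratic number of dual changes can always be avoided by reordering the rows. At the buyers' end it sometimes cannot.

A good order is not easy to come by. By Theorem 5, for nondegenerate matrices, any fast way of finding one gives a comparably fast assignment algorithm. Sorting the rows by their largest entries, as suggested in [16], gives no guarantee: adding constants to the rows leaves every $v(S)$ unchanged, but can put the largest entries in any order.

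We have not determined the best constants in Table 1, or whether Theorem 3 holds with polynomially bounded entries. It also remains open whether $O(n)$ pivots suffice when the optimal bases, as well as the order, may be chosen freely.
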